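# A Short Proof of Asymptotic Normality for Stochastic Approximation with Incomplete Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the central limit theorem of Gu and Li (1998) for their stochastic approximation (SA) algorithm, which computes a maximum likelihood estimate (MLE) from incomplete data. We assume bounded second derivatives of the observed and complete data log-likelihoods, and gain matrices converging almost surely, at any rate, to the nonsingular observed information. The error telescopes into a martingale and a remainder, and one scalar inequality disposes of the remainder. Two examples show that the original statement needs two qualifications. The $k$th gain matrix must be restricted in its use of the $k$th simulated sample; we allow a dependence of size $o(k^{-1/2})$. The normal limit then holds conditionally on convergence to the MLE. It holds unconditionally if and only if that convergence is almost sure, as it is for a concave log-likelihood.

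AMS subject classification: Primary 62L20; secondary 60F05, 62F10.

Keywords: Central limit theorem, Incomplete data, Martingale, Maximum likelihood, Stochastic approximation.

## 1 Introduction.

The procedure of Robbins and Monro (1951) finds the zero of a function that can be evaluated only with noise. Gu and Li (1998) applied it to the score of an incomplete data model, obtaining an alternative to the EM algorithm (Dempster *et al.*, 1977) that needs only simulation. Their Theorem 1 states that the error after $k$ iterations, multiplied by $k^{1/2}$, is asymptotically normal. Their proof lists the changes to be made in the proof of Theorem 2 of Wei (1987), and leaves out the details. Normal limits for SA go back to Chung (1954), Sacks (1958) and Fabian (1968). Pelletier (1998) and Fort (2015) obtained them conditionally on convergence. Boyer and Godichon-Baggioni (2023) treated estimated matrix gains that converge at a polynomial rate, and Leluc and Portier (2023) showed that no rate is needed.

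In this paper we prove the theorem from first principles. The error is written as a martingale plus a remainder, and the remainder is bounded in terms of itself, one sample path at a time. No preliminary rate of convergence, product of matrices, stopping time or theorem on stochastic approximation is used.

Read literally, the original statement is false, for two reasons. It puts no limit on the dependence of the gain matrix on the current sample, and its assumptions do not force the iterates to reach the MLE. For the first we add a condition that admits all gains computed from earlier samples and, on convergent paths, the running estimate recommended by Gu and Li. For the second we condition on convergence. Under the added condition, this yields the original conclusion in every case in which it is true. The Lipschitz condition on the Hessian and the $\log\log$ rate for the gain, both assumed by Gu and Li, are not needed.

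Section 2 recalls the algorithm and the earlier proofs. Section 3 explains the argument and states the central limit theorem. Section 4 deals with consistency, Section 5 gives the two counterexamples, and Section 6 contains a discussion. The proofs are in the appendix.

## 2 The SA Algorithm and Earlier Proofs

Let $f(x|\psi)$, $\psi\in\mathbb R^d$, be the complete data density. The observed data $y$ are fixed throughout. Their log-likelihood $l(\psi)$ has a unique maximizer $\psi_0$, and the conditional density of the complete data satisfies

$$\log p(x|y,\psi)=\log f(x|\psi)-l(\psi). \tag{1}$$

Write $\nabla$ for the gradient in $\psi$, a prime for the transpose of a vector or matrix, and $E_\psi$ for expectation under $p(\cdot|y,\psi)$. Put

$$s(x,\psi)=\nabla\log p(x|y,\psi),\qquad \Sigma(\psi)=E_\psi[s(X,\psi)s(X,\psi)'],\qquad \Sigma=\Sigma(\psi_0).$$

Fix $m\ge1$ and a filtration $\{\mathcal F_k\}$, and let $\psi_1$ be $\mathcal F_0$-measurable. At iteration $k$ the algorithm draws $X_1^k,\dots,X_m^k$, which given $\mathcal F_{k-1}$ are i.i.d. from $p(\cdot|y,\psi_k)$. It chooses a positive definite gain matrix $B_k$ and sets

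$$\psi_{k+1}=\psi_k+\frac{B_k^{-1}}{km}\sum_{j=1}^m\nabla\log f(X_j^k|\psi_k).$$

The draws and $B_k$ are $\mathcal F_k$-measurable. By (1), the recursion is

$$\psi_{k+1}=\psi_k+\frac1kB_k^{-1}\{\nabla l(\psi_k)+\epsilon_k\},\qquad \epsilon_k=\frac1m\sum_{j=1}^m s(X_j^k,\psi_k). \tag{2}$$

We write $e_k=\psi_k-\psi_0$ and $\Omega_0=\{e_k\to0\}$.

There are two established ways to analyze such a recursion. The first compares it with an auxiliary linear recursion. In Fabian's (1968) method, set out in detail by Renlund (2011), the coefficients are made uniformly convergent by Egorov's theorem. Chung's lemma is then applied to recursions for a characteristic function, a variance and the comparison error. Leluc and Portier (2023) also use an auxiliary recursion. They find its limiting covariance from a Lyapunov equation and control the comparison error on a suitable event.

The second way is to telescope the recursion, as in Lai and Robbins (1979) and Sharia (2010). This produces the martingale at once, together with a remainder that involves all past errors. In Sharia's Lemma 3.1 the negligibility of that remainder is a hypothesis, to be checked separately, for instance from a rate of convergence. We follow the second way. Our contribution is to remove this separate step.

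## 3 The Central Limit Theorem

### 3.1 Motivation of the Proof

Suppose that $l$ is quadratic and that $B_k$ equals its information matrix $\mathcal I$. Then (2) reads $ke_{k+1}-(k-1)e_k=\mathcal I^{-1}\epsilon_k$, so $ne_{n+1}$ is exactly a martingale. In general

$$ne_{n+1}=M_n+\sum_{k\le n}r_k, \tag{3}$$

where $M_n$ is a martingale and $r_k$ is, in essence, $o(|e_k|)$. Put $R_n=\sum_{k\le n}|r_k|$. By (3), $|e_{n+1}|\le(|M_n|+R_n)/n$, and so

$$R_{n+1}-R_n=o\{(|M_n|+R_n)/n\}.$$

The errors have disappeared from this relation. Since $M_n$ is of order $n^{1/2}$, it forces $R_n$ to be of smaller order. Lemma 2 of the appendix makes this precise.

### 3.2 Assumptions and Statement

**Assumption 1.** The Hessian $H(\psi)$ of $l$ is bounded and continuous.

**Assumption 2.** The matrix $\mathcal I=-H(\psi_0)$ is positive definite.

**Assumption 3.** The second derivatives of $\log f(x|\psi)$ in $\psi$ exist and are bounded uniformly in $x$ and $\psi$.

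**Assumption 4.** There are $\mathcal F_{k-1}$-measurable matrices $\tilde B_k$ such that $k^{1/2}(B_k-\tilde B_k)\to0$ almost surely.

Assumptions 1–3 are those of Gu and Li, without their Lipschitz condition on $H$. Assumption 4 is the added condition.

**Theorem 1** *Suppose that Assumptions 1–4 hold, that $B_k\to\mathcal I$ almost surely, and that $P(\Omega_0)>0$. Then, under $P(\cdot\,|\,\Omega_0)$,*

$$k^{1/2}(\psi_k-\psi_0)\ \to\ N(0,V)\ \text{ in distribution},\qquad V=\mathcal I^{-1}\Sigma\,\mathcal I^{-1}/m. \tag{4}$$

*It suffices that $B_k\to\mathcal I$ and the limit in Assumption 4 hold almost surely on $\Omega_0$.*

The proof is given in the appendix.

**Remark 1.** If $B_k$ is computed before the $k$th sample is drawn, Assumption 4 holds with $\tilde B_k=B_k$. This is the setting of Sharia (2010), Boyer and Godichon-Baggioni (2023) and Leluc and Portier (2023).

**Remark 2.** The gain that Gu and Li build from the identity of Louis (1982) does use the $k$th sample. Let $G_k=\nabla l(\psi_k)+\epsilon_k$. For large $k$ their gain is a running mean of bounded matrices, minus the running mean of $G_kG_k'$, plus the outer square of the running mean of $G_k$. Lemma 1 of the appendix gives $\sum_k k^{-3/2}E|\epsilon_k|^6<\infty$, so $G_k=o(k^{1/4})$ almost surely on $\Omega_0$. For $a>0$, a running mean of terms that are $o(k^a)$ is itself $o(k^a)$ and has increments $o(k^{a-1})$. Hence $B_k-B_{k-1}=o(k^{-1/2})$, and the limit in Assumption 4 holds on $\Omega_0$ with $\tilde B_k=B_{k-1}$. Convergence of $B_k$ to $\mathcal I$ remains a hypothesis, as in the original theorem.

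## 4 On the Consistency of the Iterates

Gu and Li state (4) without conditioning, and refer to the literature for consistency. The next result shows that nothing is lost by conditioning. It is not used in the proof of Theorem 1.

**Theorem 2** *Suppose that Assumptions 1–4 hold and that $B_k\to\mathcal I$ almost surely.*

*(a) The limit (4) holds under $P$ if and only if $P(\Omega_0)=1$.*

*(b) We have $P(\Omega_0)=1$ if $l$ is concave. The same is true if $\psi_0$ is the only stationary point of $l$ and $l(\psi)\to-\infty$ as $|\psi|\to\infty$.*

The proof is also in the appendix. Part (b) follows the usual supermartingale approach (Robbins and Siegmund, 1971), adjusted for Assumption 4.

## 5 Two Examples

Both examples satisfy all the stated hypotheses of Theorem 1 of Gu and Li, including the Lipschitz condition on $H$ and $(\log\log k)^{1/2}(B_k-\mathcal I)\to0$. In both, $d=m=1$ and the complete data are $(Y,Z)$, where the missing $Z\sim N(\psi,1)$ is independent of $Y$. Thus the $\epsilon_k$ are i.i.d. $N(0,1)$. Also $\psi_0=0$ and $\mathcal I=\Sigma=V=1$.

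### 5.1 A gain that depends on the current sample

Let $Y\sim N(\psi,1)$ and $y=0$, so that $\nabla l(\psi)=-\psi$. Take $B_k^{-1}=1+\operatorname{sign}(\epsilon_k)/(2\sqrt k)$. Then (3) holds with

$$M_n=\sum_{k\le n}\Big(\epsilon_k+\frac{|\epsilon_k|}{2\sqrt k}\Big),\qquad r_k=(1-B_k^{-1})e_k=o(|e_k|).$$

Here $M_n$ is not a martingale, but $E|M_n|\le2\sqrt n$. Lemma 2, applied on the whole sample space with $u_k=0$, shows that the remainder is negligible. The sum $n^{-1/2}\sum_{k\le n}|\epsilon_k|/(2\sqrt k)$ has mean tending to $(2/\pi)^{1/2}$ and variance tending to zero. Therefore

$$k^{1/2}(\psi_k-\psi_0)\to N\big((2/\pi)^{1/2},1\big).$$

Moreover $P(\Omega_0)=1$, because the proof of Theorem 2(a) uses Assumption 4 only to obtain $\sum_{k\le n}B_k^{-1}\epsilon_k=o(n)$, which is clear here. So Assumption 4 cannot be dropped, or even weakened to $B_k-\tilde B_k=O(k^{-1/2})$. Bias from using one sample for both gain and gradient is a known effect; see Nayak *et al.* (2026).

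### 5.2 A unique maximum that is not reached

Let $Y$ be Bernoulli with success probability $e^{l(\psi)}$, and let $y=1$, where

$$l(\psi)=-1-\int_0^\psi\frac{t(1+t)^2}{(1+t^2)^2}\,dt.$$

The first three derivatives of $l$ are bounded. Its only local maximum is at $0$, and it has a stationary inflection point at $-1$. Take $B_k=1$ and put $a_k=-1-\psi_k$.

When $a_k>0$ we have $\nabla l(\psi_k)\le a_k/4$, since $(1+t^2)^2\ge4t^2$. Hence $a_{k+1}\ge\{1-1/(4k)\}a_k-\epsilon_k/k$. With $\pi_k=\prod_{j\le k}\{1-1/(4j)\}$, it follows that

$$\frac{a_{n+1}}{\pi_n}\ge a_1-\sum_{k\le n}\frac{\epsilon_k}{k\pi_k}\qquad\text{as long as }a_1,\dots,a_n>0.$$

As $\pi_k$ is of exact order $k^{-1/4}$, the sum $\sigma^2=\sum_k(k\pi_k)^{-2}$ is finite. Start at $a_1=2\sigma$. By Kolmogorov's inequality, with probability at least $3/4$ every iterate lies to the left of $-1$. The unconditional form of (4) therefore fails.

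## 6 Discussion

The proof is short because the step $1/k$ and the limit $B_k\to\mathcal I$ make the linear part of (2) telescope exactly. It treats the nonlinearity of the score, the estimation of $\mathcal I$ and the reuse of the current sample as a single remainder. The longer arguments of Fabian (1968) and of Leluc and Portier (2023) also cover other step sizes and other limiting gains, which we have not considered. Draws produced by a Markov chain lie outside both the original theorem and ours; for these see Gu and Kong (1998) and Fort (2015).

## Appendix: Proofs

### A.1 Proof of Theorem 1

The letter $c$ denotes finite nonrandom constants. The first lemma is a standard likelihood ratio bound.

**Lemma 1** *Under Assumptions 1 and 3 there is a constant $K$ such that, for all $\psi$ and $t$,*

$$E_\psi\exp\{t's(X,\psi)\}\le\exp(K|t|^2/2). \tag{5}$$

*The score $s(X,\psi)$ has mean zero, each of its moments is bounded in $\psi$, and $\Sigma(\psi)$ is continuous at $\psi_0$.*

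*Proof.* By (1), the Hessian of $\log p$ is bounded in norm by some $K$. Hence

$$|\log p(x|y,\psi+t)-\log p(x|y,\psi)-t's(x,\psi)|\le K|t|^2/2.$$

Thus $p(x|y,\psi)\exp\{t's(x,\psi)-K|t|^2/2\}\le p(x|y,\psi+t)$, and integration gives (5). Taking $t$ along the coordinate axes bounds every exponential moment of $|s|$. Jensen's inequality gives $t'E_\psi s\le K|t|^2/2$ for all $t$, so $E_\psi s=0$. Finally, write $s_0=s(x,\psi_0)$. For $|\psi-\psi_0|\le1$, the integrand defining $\Sigma(\psi)$ is dominated by the integrable function $(|s_0|+K)^2e^{|s_0|+K}p(x|y,\psi_0)$. $\square$

The second lemma is a discrete Gronwall argument. It requires no adaptedness.

**Lemma 2** *Let random vectors $e_k,M_k,r_k$ satisfy (3) for all $n\ge 1$, and let $u_k\ge0$. Suppose that $E|M_k|\le c\sqrt k$ and $Eu_k\le c/\sqrt k$. If $r_k=o(|e_k|+u_k)$ almost surely on an event $A$, then $n^{-1/2}1_A\sum_{k\le n}|r_k|\to0$ in probability.*

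*Proof.* Put $R_n=\sum_{k\le n}|r_k|$ and $w_n=|M_n|/n+u_{n+1}$, so that $Ew_n\le2c/\sqrt n$. Fix $0<\delta\le1/4$. Almost surely on $A$ there is a finite random $N$ such that $|r_k|\le\delta(|e_k|+u_k)$ for $k>N$. By (3), for $n\ge N$,

$$R_{n+1}\le R_n+\delta(R_n/n+w_n)\le(1+1/n)^{1/3}R_n+\delta w_n,$$

where we used $(1+x/4)^3\le1+x$ on $[0,1]$. Divide by $(n+1)^{1/3}$ and sum. This gives

$$n^{-1/2}R_n\le n^{-1/6}R_N+\delta W_n,\qquad W_n=n^{-1/6}\sum_{k\le n}k^{-1/3}w_k,$$

an inequality that is trivial for $n\le N$. The first term on the right tends to zero almost surely on $A$, and $EW_n\le12c$. By Markov's inequality, $\limsup_nP(A\cap\{R_n>2\eta\sqrt n\})\le12c\delta/\eta$ for each $\eta>0$. Let $\delta\to0$. $\square$

*Reduction to a martingale.* Let $C_k=\tilde B_k^{-1}$ if this inverse exists and has norm at most $2\|\mathcal I^{-1}\|$, and let $C_k=0$ otherwise. Then $C_k$ is bounded and $\mathcal F_{k-1}$-measurable. Almost surely on $\Omega_0$,

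$$C_k\to\mathcal I^{-1},\qquad B_k^{-1}-C_k=o(k^{-1/2}), \tag{6}$$

because the difference eventually equals $B_k^{-1}(\tilde B_k-B_k)C_k$. By Lemma 1, $M_n=\sum_{k\le n}C_k\epsilon_k$ is a martingale with $E|M_n|^2\le cn$. Multiplying (2) by $k$ gives

$$ke_{k+1}-(k-1)e_k=C_k\epsilon_k+r_k,\qquad r_k=\{e_k+B_k^{-1}\nabla l(\psi_k)\}+(B_k^{-1}-C_k)\epsilon_k,$$

and summing gives (3). On $\Omega_0$ we have $\nabla l(\psi_k)=-\mathcal Ie_k+o(|e_k|)$, so $r_k=o(|e_k|+|\epsilon_k|/\sqrt k)$. Lemma 2 with $u_k=|\epsilon_k|/\sqrt k$ yields

$$n^{1/2}e_{n+1}-n^{-1/2}M_n\to0\quad\text{in probability under }P(\cdot\,|\,\Omega_0). \tag{7}$$

*The limit of the martingale.* It remains to prove the martingale central limit theorem on $\Omega_0$. We include the classical argument (compare Hall and Heyde, 1980, Chapter 3). Fix $t\in\mathbb R^d$ and put

$$\xi_k=t'C_k\epsilon_k,\qquad v_k=E[\xi_k^2|\mathcal F_{k-1}]=t'C_k\Sigma(\psi_k)C_k't/m,$$

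$$Z_{n,k}=\exp\sum_{j\le k}\Big(\frac{i\xi_j}{\sqrt n}+\frac{v_j}{2n}\Big),\qquad k\le n.$$

By Lemma 1, $v_k$ and $E[|\xi_k|^3|\mathcal F_{k-1}]$ are bounded by a constant. Hence $|Z_{n,k}|\le c$, and Taylor's formula gives $|E[Z_{n,k}-Z_{n,k-1}|\mathcal F_{k-1}]|\le cn^{-3/2}$. For fixed $q$ and $A\in\mathcal F_q$, therefore,

$$E[Z_{n,n}1_A]=E[Z_{n,q}1_A]+O(n^{-1/2})\to P(A).$$

Such events approximate $\Omega_0$ in probability and $Z_{n,n}$ is bounded, so the limit also holds for $A=\Omega_0$. On $\Omega_0$ we have $v_k\to t'Vt$, by (6) and Lemma 1. Bounded convergence now gives

$$E[\exp(it'M_n/\sqrt n)\,|\,\Omega_0]\to\exp(-t'Vt/2).$$

Together with (7), this proves (4). $\square$

### A.2 Proof of Theorem 2

Here (6) holds almost surely on the whole sample space.

(a) Sufficiency is Theorem 1. Conversely, if (4) holds under $P$, then $e_k\to0$ in probability, and so almost surely along a subsequence. It is enough to show that, almost surely, $\liminf|e_k|=0$ implies $e_k\to0$.

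The series $\sum C_k\epsilon_k/k$ converges almost surely, being a martingale bounded in $L^2$. So does $\sum k^{-3/2}|\epsilon_k|$, which has finite mean. By (6) and Kronecker's lemma, $S_n=\sum_{k\le n}B_k^{-1}\epsilon_k=o(n)$.

Fix a sufficiently small $\rho>0$. For all large $k$, the bound $|e_k|\le\rho$ implies $|e_k+B_k^{-1}\nabla l(\psi_k)|\le\rho/2$. Choose a large $N$ with $|e_N|\le\rho/2$ and with $|S_n|\le\rho n/4$ for all $n\ge N-1$. If $|e_k|\le\rho$ for $N\le k\le n$, then telescoping from $N$ gives

$$n|e_{n+1}|\le(N-1)\rho/2+(n-N+1)\rho/2+|S_n-S_{N-1}|\le n\rho.$$

By induction, $|e_k|\le\rho$ for all $k\ge N$. As $\rho$ is arbitrarily small, $e_k\to0$.

(b) Put $g_k=\nabla l(\psi_k)$, and let $\lambda>0$ be such that all eigenvalues of $\mathcal I^{-1}$ exceed $4\lambda$. Taylor's formula, (6) and the inequality $k^{-3/2}|g_k||\epsilon_k|\le\lambda|g_k|^2/k+|\epsilon_k|^2/(4\lambda k^2)$ give, for all large $k$,

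$$l(\psi_{k+1})-l(\psi_k)\ge\frac{2\lambda|g_k|^2}{k}+\frac{g_k'C_k\epsilon_k}{k}-\frac{c|\epsilon_k|^2}{k^2}.$$

The last terms are almost surely summable. By (5), for a suitable $c$,

$$\exp\Big\{-\sum_{k\le n}\big(g_k'C_k\epsilon_k/k+c|g_k|^2/k^2\big)\Big\}$$

is a nonnegative supermartingale, and so is almost surely bounded. Since $c/k^2\le\lambda/k$ eventually, there is a finite random $W$ such that

$$l(\psi_0)\ge l(\psi_{n+1})\ge\lambda\sum_{k\le n}|g_k|^2/k-W\qquad\text{for all }n.$$

Thus $l(\psi_k)$ is bounded below, and $g_k\to0$ along a subsequence.

If $l$ is concave, its derivative along each ray from $\psi_0$ is nonincreasing, and by Assumption 2 it is uniformly negative on each small sphere about $\psi_0$. So $|\nabla l|$ is bounded away from zero outside every neighborhood of $\psi_0$, and the subsequence tends to $\psi_0$. In the other case the subsequence is bounded and its limit points are stationary, so again it tends to $\psi_0$. The argument of part (a) now gives $e_k\to0$ almost surely. $\square$

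## REFERENCES

Boyer, C. and Godichon-Baggioni, A. (2023). On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. *Computational Optimization and Applications*, 84, 921-972. arXiv:2011.09706.

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, 25, 463-483.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society*, Ser. B, 39, 1-38.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39, 1327-1332.

Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19, 60-80. arXiv:1309.3116.

Gu, M. G. and Kong, F. H. (1998). A stochastic approximation algorithm with Markov chain Monte-Carlo method for incomplete data estimation problems. *Proceedings of the National Academy of Sciences USA*, 95, 7270-7274.

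Gu, M. G. and Li, S. (1998). A stochastic approximation algorithm for maximum-likelihood estimation with incomplete data. *Canadian Journal of Statistics*, 26, 567-582.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, New York: Academic Press.

Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *The Annals of Statistics*, 7, 1196-1221.

Leluc, R. and Portier, F. (2023). Asymptotic analysis of conditioned stochastic gradient descent. *Transactions on Machine Learning Research*. arXiv:2006.02745.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society*, Ser. B, 44, 226-233.

Nayak, N. *et al.* (2026). Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756.

Pelletier, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *The Annals of Applied Probability*, 8, 10-44.

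Renlund, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 400-407.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.), 233-257. New York: Academic Press.

Sacks, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Annals of Mathematical Statistics*, 29, 373-405.

Sharia, T. (2010). Recursive parameter estimation: asymptotic expansion. *Annals of the Institute of Statistical Mathematics*, 62, 343-362. arXiv:0705.1783.

Wei, C. Z. (1987). Multivariate adaptive stochastic approximation. *The Annals of Statistics*, 15, 1115-1130.
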